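# MINQ8: a short proof of finite termination for strictly convex bound constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Huyer and Neumaier that their algorithm MINQ8 finds the minimizer of a strictly convex bound constrained quadratic program in finitely many iterations. Like them, we assume exact arithmetic, an unregularized subspace step, zero stopping tolerance and no iteration limit. The proof uses neither the Kuhn–Tucker conditions nor a count of active sets, and it applies to every value $\kappa\ge0$ of the screening parameter, not only to $\kappa=0$.

**Keywords** Bound constrained quadratic programming · Strict convexity · Finite termination · Coordinate search

## 1 Introduction

We consider the problem

$$
\begin{array}{l}
\min\ f(x):=\gamma+c^Tx+\frac12(Ax-b)^TD(Ax-b)\\
\text{s.t.}\ \ x\in\mathbf{x}:=[\underline x,\overline x],
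\end{array}\tag{1}
$$

where $A\in\mathbb R^{m\times n}$, $D$ is diagonal, and the nonempty box $\mathbf x$ may be unbounded. Throughout, the Hessian $G:=A^TDA$ is positive definite. Hence $f$ attains its minimum on every nonempty closed set, and (1) has a unique solution $x^*$.

The algorithm MINQ8 of Huyer and Neumaier [4] treats (1) by alternating coordinate moves and subspace steps. A parameter $\kappa$ controls which variables enter the subspace, and a parameter $\delta_1$ regularizes the Hessian. The main theorem of that paper [4, Theorem 2] states that, for positive definite $G$ and $\kappa=\delta_1=0$, the algorithm stops at $x^*$ after finitely many iterations.

The proof in [4] follows the classical pattern for active set methods; cf. Calamai and Moré [3] and Moré and Toraldo [7]. Certain iterates are shown to minimize $f$ on a face of the box, and there are only finitely many faces. Two further case analyses, which also cover indefinite $G$, then show that one of the search directions is a descent direction or zero and that the final point satisfies the Kuhn–Tucker conditions. Finite termination for $\kappa>0$ is left open there, although the reported experiments use $\kappa=0.5$.

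Our proof consists of two observations about the error $f(x)-f(x^*)$, both obtained by changing one coordinate at a time. The subprogram `freebounds` reduces the error by a fixed factor, and `subspacestep` returns $x^*$ once the error is below a fixed threshold. The first observation also shows that the algorithm can stop only at $x^*$. We never have to determine the activities of $x^*$, the signs of the gradient components, or whether an iterate is optimal on its face. The same lines work for all $\kappa\ge0$.

The underlying ideas have predecessors. The first observation is an instance of the averaging argument familiar from parallel coordinate descent; see Calafiore [2] and Richtárik and Takáč [8]. Recovering the exact solution of a convex quadratic program from a nearly optimal point is a theme of Kozlov et al. [5] and Mizuno and Murty [6]. Closest in overall plan is the work of Buchheim et al. [1], who obtain finite termination of a different algorithm from convergence and an estimate of the active set. What we add is the short verification that the screening rule of MINQ8 performs such a recovery. No result of these papers, or of [4], is assumed below.

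Section 2 recalls the algorithm. Section 3 contains the proof, followed by two examples concerning the parameters.

## 2 The MINQ8 algorithm

We describe the algorithm of [4] in exact arithmetic, for positive definite $G$ and $\delta_1=0$, with stopping tolerance `tol` $=0$ and iteration limit `maxit` $=\infty$. In this setting its checks for unboundedness and for irrelevant variables never apply. Its subprogram `reductionstep` is called only if more than $m$ variables are inactive, which is impossible since $m\ge\operatorname{rank}G=n$.

**Notation.** The index $i$ is **active** at $x$ if $x_i\in\{\underline x_i,\overline x_i\}$, and **inactive** otherwise. Two points have the same **activities** if the same indices are active, at the same bounds. We write $e^i$ for the $i$th unit vector, $g=g(x)$ for the gradient, and $d_i:=\frac12G_{i,i}>0$. At the current point $x$, put

$$
\Delta_i(\alpha):=f(x+\alpha e^i)-f(x)=\alpha g_i+\alpha^2d_i .
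$$

This parabola has its minimum at $\hat\alpha_i:=-g_i/(2d_i)$. Let

$$
\hat\Delta f_i:=\Delta_i(\hat\alpha_i),\qquad
\underline\Delta f_i:=\Delta_i(\underline x_i-x_i),\qquad
\overline\Delta f_i:=\Delta_i(\overline x_i-x_i),
$$

with the value $+\infty$ for an infinite bound. A **line search** along $p$ replaces $x$ by the minimizer of $f$ on $(x+\mathbb Rp)\cap\mathbf x$.

### 2.1 `fixbounds`

This subprogram cycles through the indices and moves $x_i$ to the better of its bounds whenever that strictly decreases $f$. It ends when no such move is left. This must happen, since only finitely many points can be reached and none is revisited. Active indices remain active.

### 2.2 `subspacestep`

The input is a point $x$ returned by `fixbounds`. For the given $\kappa\ge0$, the **reduced inactive set** is

$$
I:=\{i\text{ inactive}\mid \kappa|\hat\Delta f_i|<\min(\underline\Delta f_i,\overline\Delta f_i)\},
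$$

and $K$ is its complement in $\{1,\dots,n\}$. Each $i\in K$ is assigned a finite bound $\beta_i$, namely $x_i$ if $i$ is active and the bound with the smaller function value otherwise. Thus

$$
\Delta_i(\beta_i-x_i)\le\kappa|\hat\Delta f_i|\qquad\text{for inactive } i\in K. \tag{2}
$$

A line search is made along the vector $p$ given by $p_K=\beta_K-x_K$ and $G_{I,I}\,p_I=-g_I-G_{I,K}\,p_K$. Since $G_{I,I}$ is nonsingular, $x+p$ is the unique solution $z$ of the $n$ equations

$$
g_i(z)=0\quad(i\in I),\qquad z_i=\beta_i\quad(i\in K). \tag{3}
$$

Active variables are not moved.

### 2.3 `freebounds`

For each $i$, let $p_i$ minimize $\Delta_i(\alpha)$ subject to $x+\alpha e^i\in\mathbf x$. A line search is then made along $p=(p_1,\dots,p_n)^T$.

### 2.4 The main loop

Starting from $x=x^0\in\mathbf x$ and $f_{\rm old}=\infty$, the following iteration is repeated.

1. Apply `fixbounds`.
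2. Apply `subspacestep`.
3. If step 2 changed the activities, begin the next iteration. Otherwise, stop if $f(x)=f_{\rm old}$; if not, set $f_{\rm old}=f(x)$ and apply `freebounds`.

All iterates are feasible, and no step increases $f$. A positive `tol` or a finite `maxit` can only cut this sequence short.

## 3 Termination and convergence

Write $E(x):=f(x)-f(x^*)$ for the error, and put

$$
t:=\frac{\lambda_{\min}(G)}{\max_iG_{i,i}}\in(0,1],\qquad q:=1-\frac tn\in[0,1).
$$

**Lemma 1** *If* `freebounds` *maps $x\in\mathbf x$ to $x^+$, then $E(x^+)\le qE(x)$.*

*Proof* The point $x+p/n$ is the mean of the feasible points $x+p_ie^i$, so it is a candidate in the line search. With $h:=x^*-x$, the points $x+th_ie^i$ are feasible as well. Using in turn the convexity of $f$, the choice of $p_i$, and $td_i\le\frac12\lambda_{\min}(G)$, we get

$$
n\big(E(x^+)-E(x)\big)\le\sum_i\Delta_i(p_i)\le\sum_i\Delta_i(th_i)\le t\Big(g^Th+\frac12h^TGh\Big)=-tE(x).\qquad\square
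$$

Every equation that can occur in (3) is one of the finitely many equations $g_i(z)=0$, $z_i=\underline x_i$, $z_i=\overline x_i$. If such an equation fails at $x^*$, its feasible solutions form a closed set not containing $x^*$, so $E$ has a positive lower bound on that set. Hence there is a $\sigma>0$ with the following property:

$$
\text{if one of these equations holds at some } y\in\mathbf x \text{ with } E(y)<\sigma,\text{ then it holds at } x^*. \tag{4}
$$

**Lemma 2** *If $x$ is returned by* `fixbounds` *and $(1+\kappa)E(x)<\sigma$, then* `subspacestep` *returns $x^*$.*

*Proof* For inactive $i$, the point $y^i:=x+\hat\alpha_ie^i$ is feasible (as noted in [4, Sect. 2.1]). Otherwise $f$ would decrease strictly all the way from $x$ to a bound of coordinate $i$, and `fixbounds` would not have ended. In particular, $|\hat\Delta f_i|=E(x)-E(y^i)\le E(x)$.

The $i$th equation of (3) therefore holds at a feasible point with error at most $(1+\kappa)E(x)$. This point is $y^i$ if $i\in I$, it is $x$ if $i$ is active, and by (2) it is $x+(\beta_i-x_i)e^i$ otherwise. By (4), $x^*$ satisfies all equations of (3). Thus $x+p=x^*$, and the line search returns this point. $\square$

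**Theorem 1** *Let $G$ be positive definite, $\kappa\ge0$, $\delta_1=0$,* `tol` $=0$ *and* `maxit` $=\infty$. *In exact arithmetic, MINQ8 started at any $x^0\in\mathbf x$ stops after finitely many iterations and returns the global minimizer $x^*$ of (1).*

*Proof* An iteration in which step 2 changes the activities increases the number of active indices. So, as long as the algorithm runs, `freebounds` is called at least once in any $n+1$ consecutive iterations.

Suppose that the algorithm never stops. Then $E(x)\to0$ by Lemma 1, and $x^*$ is reached by Lemma 2. From then on $x$ cannot change. The next iteration sets $f_{\rm old}=f(x^*)$ and the one after it stops, a contradiction.

When the algorithm stops at $x$, we have $f(x)=f_{\rm old}$. Since `freebounds` was applied right after $f_{\rm old}$ was set, Lemma 1 gives $E(x)\le q\,(f_{\rm old}-f(x^*))=qE(x)$. Hence $E(x)=0$ and $x=x^*$. $\square$

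The case $\kappa=0$ is Theorem 2 of [4]. We close with two remarks on the parameters, which are not needed for the proof.

*Ties for $\kappa=0$.* The argument in [4] identifies $I$ with the full inactive set when $\kappa=0$. By the definition of $I$, however, an inactive index with $\min(\underline\Delta f_i,\overline\Delta f_i)=0$ belongs to $K$, and this matters for the count of faces. Take $f(x)=x_1^2+x_2^2$ on $[-2,3]^2$ and $x=(2,1)^T$. Then `fixbounds` does nothing, $I=\{2\}$ and $p=(-4,-1)^T$. The subspace step yields $\frac1{17}(-2,8)^T$, which has the same activities as $x$ but does not minimize $f$ on its face. Lemma 2 uses only (2) and the fact that the indices in $I$ are inactive. Theorem 1 therefore holds whether ties are assigned to $I$ or to $K$.

*The assumption $\delta_1=0$ cannot be dropped.* For $\delta_1>0$, MINQ8 multiplies the diagonal of $G_{I,I}$ by $1+\delta_1$ before solving for $p_I$. Take $f(x)=\frac12(x_1^2+x_1x_2+x_2^2)$ without bounds. Let $\xi_1,\xi_2$ be the coordinates of $x$ in an orthonormal eigenbasis of $G$, whose eigenvalues are $\lambda_1=\frac32$ and $\lambda_2=\frac12$. Both line searches map $\xi_j$ to $(1-\alpha\mu_j)\xi_j$, where $\mu_j=\lambda_j/(\lambda_j+\delta_1)$ in `subspacestep`, $\mu_j=\lambda_j$ in `freebounds`, and

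$$
\alpha=\frac{\sum_j\lambda_j\mu_j\xi_j^2}{\sum_j\lambda_j\mu_j^2\xi_j^2}.
$$

If $\xi_1\xi_2\ne0$, then $\alpha$ lies strictly between the distinct numbers $1/\mu_1$ and $1/\mu_2$. So $f$ decreases strictly and both coordinates remain nonzero. From such a starting point, the algorithm with `tol` $=0$ and `maxit` $=\infty$ never stops.

## References

1. Buchheim, C., De Santis, M., Lucidi, S., Rinaldi, F., Trieu, L.: A feasible active set method with reoptimization for convex quadratic mixed-integer programming. SIAM J. Optim. **26**, 1695–1714 (2016). arXiv:1512.02369
2. Calafiore, G.C.: Parallel block coordinate minimization with application to group regularized regression. Optim. Eng. (2016). doi:10.1007/s11081-016-9336-z
3. Calamai, P.H., Moré, J.J.: Projected gradient methods for linearly constrained problems. Math. Program. **39**, 93–116 (1987)
4. Huyer, W., Neumaier, A.: MINQ8: general definite and bound constrained indefinite quadratic programming. Comput. Optim. Appl. **69**, 351–381 (2018)
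5. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**(5), 223–228 (1980)
6. Mizuno, S., Murty, K.G.: Computation of the exact solution from a near optimum solution for convex QP. ORIE Technical Report 1034, Cornell University (1992)
7. Moré, J.J., Toraldo, G.: Algorithms for bound constrained quadratic programming problems. Numer. Math. **55**, 377–400 (1989)
8. Richtárik, P., Takáč, M.: Parallel coordinate descent methods for big data optimization. Math. Program. **156**, 433–484 (2016). arXiv:1212.0873
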